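# RANK SELECTION IN STOCHASTIC DYNAMICAL LOW-RANK TRAINING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical low-rank training (DLRT) is meant to learn the weights of a layer together with their rank. Existing convergence guarantees concern stationarity at whatever rank the method happens to reach. In this work, we study which rank this is, for a single layer with a nondegenerate low-rank minimizer and bounded, nondegenerate gradient noise. Let the learning rate, truncation tolerance, and batch size behave like $t^{-\alpha}$, $t^{-\beta}$, and $t^{\gamma}$, where $0<\alpha<1$. If one random column is added to the basis update, DLRT finds the minimizer and the exact rank of every such convex problem, from every start, if and only if $\alpha<\beta\le(\alpha+\gamma)/2$. In particular, the batch size has to grow. For the unmodified method, this condition is necessary, and it is sufficient on an explicit subregion. The upper limit on $\beta$ arises because noise repels superfluous singular values from zero. For isotropic noise and tolerances above the size of one noise step, we obtain an exact formula for the terminal rank of runs started late and within the noise level of the minimizer.

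**Key words.** Dynamical Low-Rank Training, Rank Adaptivity, Rank Identification, Stochastic Gradient Descent, Batch Size

**MSC codes.** 65K10, 65F55, 68T07, 62L20, 60G42

## 1. Introduction

Low-rank training lowers the cost of a neural network by storing and updating its weight matrices in factorized form. The appropriate rank is rarely known beforehand. Dynamical Low-Rank Training (DLRT) [14] addresses this with the rank-adaptive Basis-Update and Galerkin (BUG) integrator [3] for dynamical low-rank approximation [9]. Each step enlarges the bases, updates the coefficients, and discards singular values up to a tolerance $\vartheta$. The hope is that this process ends at the right rank.

Hnatiuk, J. Kusch, L. Kusch, Gauger, and Walther [8] analyzed this method with stochastic gradients and pointed out a dilemma. For a learning rate $h$, their descent estimate contains a term proportional to $\vartheta/h$, which calls for a small tolerance. A small tolerance, however, may let the rank grow until nothing is saved. They therefore assume that the bases are eventually frozen, and they take the stabilization of the rank from experiments. The analysis in [13] assumes summable truncation errors instead. Both works control the gradient projected onto the current tangent space, which does not show whether the rank is too small or too large. The issue is also practical: ranks can collapse during training [16].

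This work determines when the dilemma can be resolved. With batch size $b$, the relevant range of tolerances is

$$\sqrt{h/b}\;\lesssim\;\vartheta\;\ll\;h. \tag{1.1}$$

We consider one $m\times n$ layer with Lipschitz gradients, bounded nondegenerate noise, and a nondegenerate minimizer $W^*$ of rank $r$ (Assumptions 2.1–2.3). Unless stated otherwise, $h_t\asymp t^{-\alpha}$, $\vartheta_t\asymp t^{-\beta}$, and $b_t\asymp t^\gamma$, with $0<\alpha<1$. We prove the following.

1. *A law for the terminal rank.* Let $\theta=\beta-(\alpha+\gamma)/2<\alpha/2$. Along runs that converge to $W^*$, the rank becomes constant, and it equals $r$ if $\theta\le0$. If $\theta>0$ and the noise at $W^*$ is isotropic, a rank $q>r$ can survive forever if and only if $\theta(m+n-2q-1)>1-\alpha$. For anisotropic noise we give two-sided bounds. These results hold for the unmodified method and need no convexity (Section 4).
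2. *Convergence of the full gradient.* For suitable schedules with growing batches, the unprojected gradient tends to zero along a subsequence, also for nonconvex losses. We neither freeze the bases nor assume a small normal component (Theorem 5.3).
3. *The schedules that find the optimal rank.* With one random column added to the basis update, the method finds $W^*$ and $r$ for all convex problems and all starts if and only if (1.1) holds. For the unmodified method, (1.1) is necessary, and it is sufficient under two further inequalities on the exponents (Theorem 5.4).
4. *The role of the batch size.* With bounded batches and learning rates at most one, no deterministic schedule has this property. With any polynomial growth of the batch size, occasional increases of the tolerance achieve it for the method with the extra column (Theorem 5.5).

Finite-time identification of structure is known for stochastic methods with a convex regularizer or constraint [4, 6, 11]. There it rests on a strict complementarity condition. DLRT has no regularizer, and the whole gradient vanishes at $W^*$. Growing batches have been used for hard thresholding to a prescribed rank or sparsity level [17]. For regularized factorized networks, noise can lower the rank [15], which is the opposite of the effect found here.

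Our tools have the following origins. Powers of the determinant are classical test functions for Wishart processes [2]. Li [12] showed that one small isotropic perturbation changes the expected logarithmic volume of a rank-$q$ layer in proportion to $m+n-2q-1$. Our criterion for the terminal rank is analogous to the Dvoretzky–Erdős test [5], and we prove it with Lyapunov functions in the spirit of Lamperti [10]. It is known that BUG bases can miss the normal component and that enriching them helps [1]. The use of a random test vector comes from randomized linear algebra [7].

Section 2 recalls the algorithm and states the assumptions. Section 3 localizes the iterates near a minimizer, Section 4 determines their terminal rank, and Section 5 contains the global results. We close with open questions in Section 6.

## 2. Recap: Rank-adaptive training with stochastic gradients

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and scalar product on $\mathbb R^{m\times n}$. The singular values of $Y$ are $\sigma_1(Y)\ge\sigma_2(Y)\ge\cdots$, continued by zeros. The quantity
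$$\operatorname{tail}_k(Y)=\Big(\sum_{i>k}\sigma_i(Y)^2\Big)^{1/2}$$
is the distance from $Y$ to the matrices of rank at most $k$. For $U$ with orthonormal columns, let $P_U=UU^\top$. The tangent projection at $Y=USV^\top$ is $P(Y)Z=P_UZ+ZP_V-P_UZP_V$.

### 2.1. The Algorithm

Let $\mathcal L(Y)=\mathbb E\,l(\xi,Y)$ be the loss, where $\xi$ is a random data point. Set $g(Y,\xi)=-\nabla_Yl(\xi,Y)$ and $F=-\nabla\mathcal L=\mathbb E\,g(\cdot,\xi)$. At step $t$, the minibatch gradient $f_t$ is the mean of $g(Y_t,\cdot)$ over $b_t$ fresh independent samples. Its noise is $\eta_t=f_t-F(Y_t)$. We write $\mathbb E_t$ for the expectation conditional on everything before step $t$.

**Algorithm 2.1.** Start at a time $t_0\ge1$ from $Y_{t_0}\ne0$. Given the reduced singular value decomposition $Y_t=U_tS_tV_t^\top$, perform the following steps.

* **K- and L-steps.** Compute orthonormal bases $U^*$ and $V^*$ of the ranges of $[U_t\mid f_tV_t]$ and $[V_t\mid f_t^\top U_t]$.
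* **S-step.** Set $X_t=Y_t+h_tG_t$, where $G_t=P_{U^*}f_tP_{V^*}$.
* **Truncation step.** Let $k\ge1$ be minimal with $\operatorname{tail}_k(X_t)\le\vartheta_t$. Form $Y_{t+1}$ from the $k$ leading singular triples of $X_t$.

This is the rank-adaptive SGD algorithm of [8, Section 5.2], with the convention that at least one pair of basis vectors is kept. We call it the *unmodified* method. The *probed* method also draws an independent uniform unit vector $y_t\in\mathbb R^n$. It appends $f_ty_t$ to the first matrix in the K- and L-steps and $y_t$ to the second.

Both methods satisfy $G_tV_t=f_tV_t$ and $U_t^\top G_t=U_t^\top f_t$. Hence

$$P(Y_t)G_t=P(Y_t)f_t,\qquad \|G_t\|\le\|f_t\|. \tag{2.1}$$

Sections 3 and 4 use no other property of $G_t$. They therefore also cover the tangent step $G_t=P(Y_t)f_t$ underlying [13], as well as $G_t=f_t$. We will repeatedly use that

$$h_t\|f_t\|\le\vartheta_t\quad\Longrightarrow\quad\operatorname{rank}Y_{t+1}\le\max\{1,\operatorname{rank}Y_t\}. \tag{2.2}$$

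### 2.2. Assumptions and Schedules

Let $\Sigma_Y$ be the covariance of $g(Y,\xi)$, viewed as an operator on $\mathbb R^{m\times n}$.

**Assumption 2.1.** *The loss $\mathcal L$ is bounded below, every $g(\cdot,\xi)$ is $L$-Lipschitz, and $\|g(Y,\xi)-F(Y)\|\le B$ for all $Y$ and $\xi$.*

**Assumption 2.2.** *There are a matrix $W^*$ of rank $r\ge1$ and a constant $\mu>0$ such that $F(W^*)=0$ and $\langle F(Y),Y-W^*\rangle\le-\mu\|Y-W^*\|^2$ near $W^*$. The extreme eigenvalues $\lambda\le\Lambda$ of $\Sigma_{W^*}$ are positive.*

**Assumption 2.3.** *There is a $\lambda_0>0$ with $\Sigma_Y\succeq\lambda_0I$ for all $Y$.*

Assumption 2.1 holds throughout. We set $\kappa=\Lambda/\lambda$ and call the noise *isotropic* if $\kappa=1$.

A *schedule* is a deterministic sequence $(h_t,\vartheta_t,b_t)$. It is a *power law* if

$$h_t\asymp t^{-\alpha},\qquad\vartheta_t\asymp t^{-\beta},\qquad b_t\asymp t^{\gamma},\qquad 0<\alpha<1,\quad\beta>0,\quad\gamma\ge0, \tag{2.3}$$

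where $\asymp$ means that the ratio stays between two positive constants. A fixed batch size corresponds to $\gamma=0$. We define

$$a_t=t^{-(\alpha+\gamma)/2}\asymp\sqrt{h_t/b_t},\qquad\theta=\beta-\frac{\alpha+\gamma}2,$$

so that $\vartheta_t\asymp a_tt^{-\theta}$. We call $a_t$ the *noise level*. The positive constants $c$ and $C$ may change from line to line. They may depend on the problem, including $m$ and $n$, and on the schedule, but not on $t$ or $t_0$.

Hoeffding's lemma gives the first of the bounds

$$\mathbb E_te^{\langle Z,\eta_t\rangle}\le e^{B^2\|Z\|^2/(2b_t)},\qquad\mathbb E_te^{ub_t\|\eta_t\|^2}\le e^{Cu}\quad\text{for }0\le u\le\frac1{4B^2}. \tag{2.4}$$

For the second, take $Z=\sqrt{2ub_t}\,N$ and average over a standard Gaussian matrix $N$. This gives the bound $(1-2uB^2)^{-mn/2}$.

## 3. Stability near a Minimizer

Let Assumption 2.2 hold and write $d_t=\|Y_t-W^*\|$. In this section, $h_t$ and $b_t$ satisfy (2.3), while the tolerances only need to satisfy $\vartheta_t\to0$.

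Truncation can increase both $\mathcal L$ and $d_t$, which is the source of the term $\vartheta/h$ in [8]. We use an error measure that it cannot increase. On the open set $\mathcal O=\{\sigma_r>\sigma_{r+1}\}$, the best rank-$r$ approximation $\Pi(Y)$ is a smooth function of $Y$. Define

$$\Psi(Y)=\|\Pi(Y)-W^*\|^2+\|Y-\Pi(Y)\|^2 .$$

On all of $\mathcal O$ we have $\|Y-W^*\|^2\le2\Psi(Y)$.

**Lemma 3.1.** *There are $\rho,c_0,c_1>0$ and $K\ge1$ such that $Z_t=\exp(c_0\Psi(Y_t)/a_t^2)$ has the following property. If $t$ is large and $d_t\le\rho$, then $\Psi(Y_t)\le2d_t^2$, $Y_{t+1}\in\mathcal O$, and*

$$\mathbb E_tZ_{t+1}\le Z_t-c_1h_t(Z_t-K). \tag{3.1}$$

*Proof.* The derivative of $\Pi$ at $W^*$ is $P(W^*)$. Hence $\Psi(W^*+D)=\|D\|^2+O(\|D\|^3)$ and $\nabla\Psi(W^*+D)=2D+O(\|D\|^2)$. Choose $\rho$ so small that the closed ball of radius $2\rho$ around $W^*$ lies in $\mathcal O$ and in the neighborhood from Assumption 2.2, and that on this ball

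$$\sigma_r(Y)\ge\tfrac12\sigma_r(W^*),\quad\Psi\le2\|Y-W^*\|^2,\quad\|\nabla\Psi\|^2\le C\Psi,\quad\langle\nabla\Psi,F\rangle\le-\mu\Psi .$$

If $P(Y)N=0$, then $\Pi(Y+sN)=\Pi(Y)$ for small $s$, so $\Psi(Y+sN)=\Psi(Y)+s^2\|N\|^2$. Thus $\nabla\Psi(Y)$ is tangent at $Y$. By (2.1), it follows that $\langle\nabla\Psi(Y_t),G_t\rangle=\langle\nabla\Psi(Y_t),f_t\rangle$.

Since $\|f_t\|\le L\rho+B$, the matrix $X_t$ lies in the ball for large $t$, and $\sigma_r(X_t)>\vartheta_t$. At least $r$ singular values are therefore kept. Truncation leaves the first term of $\Psi$ unchanged and does not increase the second. Taylor's formula now gives, for large $t$,

$$\Psi(Y_{t+1})\le\Psi(X_t)\le\big(1-\tfrac34\mu h_t\big)\Psi(Y_t)+h_t\langle\nabla\Psi(Y_t),\eta_t\rangle+Ch_t^2\|\eta_t\|^2 .$$

Set $u=c_0/a_{t+1}^2$, so that $uh_t^2/b_t\le Cc_0h_t$. The Cauchy–Schwarz inequality and (2.4) yield

$$\log\mathbb E_tZ_{t+1}\le u\Psi(Y_t)\big(1-\tfrac34\mu h_t+Cc_0h_t\big)+Cc_0h_t .$$

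Choose $c_0$ with $Cc_0\le\mu/4$, and set $c_1=\mu/4$. Since $a_t^2/a_{t+1}^2=1+o(h_t)$, we obtain $\mathbb E_tZ_{t+1}\le Z_t^{1-c_1h_t}K^{c_1h_t}$ for some $K\ge1$. The weighted inequality of arithmetic and geometric means gives (3.1). ∎

We call $Y_t$ *localized* if $d_t\le a_t\log t$.

**Theorem 3.2.** *Under the assumptions of this section, the following holds.*

1. *Almost surely, if $W^*$ is an accumulation point of the iterates, then $Y_t$ is localized for all large $t$.*
2. *For every $R$, the probability that all iterates are localized tends to one as $t_0\to\infty$, uniformly over initial values with $d_{t_0}\le Ra_{t_0}$.*

*Proof.* Condition on the history up to a large time $s$ with $d_s\le\rho$. Let $T$ be the first later time with $d_T>\rho$. By (3.1) and induction, $\mathbb E[Z_t1_{T\ge t}]\le\max\{K,Z_s\}$ for $t\ge s$. Markov's inequality gives

$$\mathbb P(T\ge t,\ d_t>y)\le\max\{K,Z_s\}\,e^{-c_0y^2/(2a_t^2)}. \tag{3.2}$$

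For $y=a_t\log t$, these bounds are summable in $t$. Taking $s=t_0$ and using $Z_{t_0}\le e^{2c_0R^2}$ proves the second claim, since the first time $t$ at which localization fails satisfies $T\ge t$. The Borel–Cantelli lemma also shows that on $\{T=\infty\}$ the iterates are eventually localized.

If $d_s\le\rho/4$, then $Z_s\le e^{c_0\rho^2/(8a_s^2)}$. With $y=\rho$, (3.2) gives
$$\mathbb P(T<\infty)\le K\sum_{t>s}e^{-c_0\rho^2/(4a_t^2)}.$$
Apply this at the first time $s\ge s_0$ with $d_s\le\rho/4$, and let $s_0\to\infty$. This proves the first claim. ∎

## 4. The Terminal Rank

Let Assumption 2.2 and (2.3) hold throughout this section. We first describe the mechanism informally. At a rank $q>r$, noise acts on the smallest singular triple in $m+n-2q+1$ directions. For isotropic noise, $\sigma_q(Y_t)/a_t$ therefore behaves near zero like the modulus of a Brownian motion in this dimension. The truncation threshold lies at distance about $t^{-\theta}$ from zero. The test in [5] suggests that it is reached precisely if $\sum_th_t\,t^{-\theta(m+n-2q-1)}$ diverges.

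For the proofs, set $N_q=m+n-2q$ for $r<q\le\min\{m,n\}$, and define

$$p_q^-=\frac{2N_q}{\kappa(\kappa+1)}-\frac{(q-1)(\kappa-1)}{2\kappa}-1,\qquad p_q^+=\kappa N_q+(q-1)(\kappa-1)-1 .$$

Both exponents equal $m+n-2q-1$ if $\kappa=1$. For fixed $\kappa$ and $q$, both grow linearly in $m+n$.

Let $\Omega_t$ be the event $\|\eta_t\|\le b_t^{-1/2}\log t$. By (2.4), its complement has conditional probability at most $Ce^{-c\log^2t}$. Almost surely, $\Omega_t$ therefore occurs for all large $t$. If $Y_t$ is localized and $\Omega_t$ occurs, then

$$h_t\|f_t\|\le e_t:=Ca_tt^{-\alpha/2}\log t. \tag{4.1}$$

In particular, $e_t=o(\vartheta_t)$ if $\theta<\alpha/2$. Weyl's inequality also gives $\sigma_j(Y_t)\le d_t$ for $j>r$.

### 4.1. One-Step Estimates

Fix $q>r$ and a matrix $Y$ with $\sigma:=\sigma_q(Y)>0$. We write all matrices in full bases of left and right singular vectors of $Y$. Let $\sigma_i=\sigma_i(Y)$, $s_i=\sigma/\sigma_i\le1$ for $i\le q$, and $\omega=2/(\kappa+1)$. Define

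$$
\begin{aligned}
\ell(\Delta)&=\sum_{i\le q}s_i\Delta_{ii},\\
k(\Delta)&=-\frac12\sum_{i,j\le q}s_is_j\Delta_{ij}\Delta_{ji}
+\sum_{i\le q}s_i^2\sum_{j>q}\Big[\Big(\omega-\frac{\omega^2}2\Big)(\Delta_{ij}^2+\Delta_{ji}^2)+\omega^2\frac{\sigma_j}{\sigma_i}\Delta_{ij}\Delta_{ji}\Big],\\
\tilde k(\Delta)&=\frac12\sum_{j>q}(\Delta_{qj}^2+\Delta_{jq}^2)-\sum_{j<q}s_j\Delta_{qj}\Delta_{jq},
\end{aligned}
$$

where entries outside the matrix are zero. These forms have uniformly bounded coefficients and involve only the first $q$ rows and columns. For $Y=Y_t$, they therefore take the same values on $G_t$ and $f_t$, by (2.1).

**Lemma 4.1.** *Let $\pi_q=\sigma_1\cdots\sigma_q$. There are $c,C>0$, independent of $Y$, such that for $\|\Delta\|\le c$*

$$\log\frac{\pi_q(Y+\sigma\Delta)}{\pi_q(Y)}\ge\ell(\Delta)+k(\Delta)-C\|\Delta\|^3. \tag{4.2}$$

*If $Y$ has rank $q$, then also*

$$\frac{\sigma_q(Y+\sigma\Delta)}{\sigma}\le1+\Delta_{qq}+\tilde k(\Delta)+C\|\Delta\|^3. \tag{4.3}$$

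*Proof.* By scaling, let $\sigma=1$, and set $X=Y+\Delta$. Split the matrices after index $q$ and introduce test matrices:

$$Y=\begin{bmatrix}S&0\\0&S_\perp\end{bmatrix},\quad
\Delta=\begin{bmatrix}A_1&A_2\\A_3&A_4\end{bmatrix},\quad
\tilde U=\begin{bmatrix}I\\\omega A_3S^{-1}\end{bmatrix},\quad
\tilde V=\begin{bmatrix}I\\\omega A_2^\top S^{-1}\end{bmatrix}.$$

Both $S^{-1}$ and $S_\perp$ have spectral norm at most one. Compressing a matrix to subspaces does not increase its singular values, so

$$\pi_q(X)\ge|\det(\tilde U^\top X\tilde V)|\,\det(\tilde U^\top\tilde U)^{-1/2}\det(\tilde V^\top\tilde V)^{-1/2}.$$

The last two factors together are at least $\exp\big(-\frac{\omega^2}2(\|A_3S^{-1}\|^2+\|S^{-1}A_2\|^2)\big)$. Moreover,

$$
\begin{aligned}
S^{-1}\tilde U^\top X\tilde V={}&I+S^{-1}A_1+\omega S^{-1}A_2A_2^\top S^{-1}+\omega S^{-2}A_3^\top A_3\\
&+\omega^2S^{-2}A_3^\top(S_\perp+A_4)A_2^\top S^{-1}.
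\end{aligned}
$$

The expansion $\log\det(I+E)=\operatorname{tr}E-\frac12\operatorname{tr}E^2+O(\|E\|^3)$ gives (4.2).

For (4.3), split $X$ after index $q-1$. The leading block is invertible, with inverse $\operatorname{diag}(s_1,\dots,s_{q-1})+O(\|\Delta\|)$. Subtracting its Schur complement from the trailing block leaves a matrix of rank $q-1$. Hence $\sigma_q(X)$ is at most the spectral norm of this Schur complement.

Number its rows and columns from $q$ on. It equals $E_{qq}+D$, where $E_{qq}$ is the matrix unit,
$$D_{qq}=\Delta_{qq}-\sum_{j<q}s_j\Delta_{qj}\Delta_{jq}+O(\|\Delta\|^3),$$
and $D_{ij}=\Delta_{ij}+O(\|\Delta\|^2)$ otherwise. Second-order perturbation of the simple singular value of $E_{qq}$ gives

$$\sigma_1(E_{qq}+D)=1+D_{qq}+\tfrac12\sum_{j>q}(D_{qj}^2+D_{jq}^2)+O(\|D\|^3),$$

which proves (4.3). ∎

Neither estimate requires a gap between the small singular values. We next take expectations. Let $\zeta$ be a centered random matrix with covariance $\Sigma_{W^*}$, and let $\Theta=\sum_{i\le q}s_i^2\ge1$.

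**Lemma 4.2.** *It holds that*

$$\mathbb E\,\ell(\zeta)^2\le\Lambda\Theta,\quad2\,\mathbb E\,k(\zeta)\ge\Lambda\Theta p_q^-,\quad\mathbb E\,\zeta_{qq}^2\ge\lambda,\quad2\,\mathbb E\,\tilde k(\zeta)\le\lambda(p_q^++1). \tag{4.4}$$

*Furthermore, for $0\le\theta'<\alpha/2$ there is an $\varepsilon>0$ with the following property. Let $Y_t$ be localized, let $\sigma=\sigma_q(Y_t)$, and suppose that $x:=\sigma/a_t\ge ct^{-\theta'}$. Set*

$$\Delta=h_tf_t/\sigma,\qquad v=h_t^2/(b_t\sigma^2)\asymp h_t/x^2 .$$

*Then $\|\Delta\|=O(t^{-\varepsilon})$ on $\Omega_t$. For every quadratic form $Q$ with bounded coefficients,*

$$
\begin{aligned}
\mathbb E_t[\Delta1_{\Omega_t}]&=h_tF(Y_t)/\sigma+O(vt^{-\varepsilon}),\\
\mathbb E_t[Q(\Delta)1_{\Omega_t}]&=v\,\mathbb E\,Q(\zeta)+O(vt^{-\varepsilon}),\\
\mathbb E_t[\|\Delta\|^31_{\Omega_t}]&=O(vt^{-\varepsilon}).
\end{aligned} \tag{4.5}
$$

*Proof.* Each entry of $\zeta$ has variance in $[\lambda,\Lambda]$. Two distinct entries have covariance of modulus at most $(\Lambda-\lambda)/2$. Together with $\Sigma_{W^*}\preceq\Lambda I$, this proves all parts of (4.4) except the second.

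For that part, use $\sum_{i\ne j}s_is_j\le(q-1)\Theta$ and $\min\{m,n\}-q\le N_q/2$ to obtain

$$\frac{2\,\mathbb E\,k(\zeta)}\Theta\ge-\Lambda-(q-1)\frac{\Lambda-\lambda}2+N_q\Big(2\omega\lambda-\omega^2\frac{\Lambda+\lambda}2\Big)=\Lambda p_q^- .$$

On $\Omega_t$, (4.1) gives $\|\Delta\|=O(t^{\theta'-\alpha/2}\log t)$. Without the indicator, $\Delta$ has conditional mean $h_tF(Y_t)/\sigma$ and covariance $v\Sigma_{Y_t}$. The squared norm of the mean is $vb_t\|F(Y_t)\|^2=O(vt^{-\alpha}\log^2t)$. By Assumption 2.1, $\Sigma_{Y_t}-\Sigma_{W^*}$ has operator norm at most $4BLd_t$.

Since $\|\Delta\|$ is always bounded by a power of $t$, the indicator changes these moments by less than any negative power of $t$. This is negligible, because $x\le\log t$ implies $v\ge ch_t/\log^2t$. The first two lines of (4.5) follow. The third follows from the second and the bound on $\|\Delta\|$. ∎

### 4.2. Persistence of Superfluous Rank

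We consider runs that start where the error and the superfluous singular values have already decayed to the noise level. For $R\ge1$, let

$$\mathcal N_R(q,t)=\{Y:\ \|Y-W^*\|\le Ra_t,\ \ \sigma_q(Y)\ge a_t/R\}.$$

**Theorem 4.3.** *Let $q>r$, $\theta>0$, and $\min\{\theta,\alpha/2\}\,p_q^->1-\alpha$. Then, uniformly over $Y_{t_0}\in\mathcal N_R(q,t_0)$,*

$$\mathbb P\big(Y_t\to W^*\text{ and }\operatorname{rank}Y_t\ge q\text{ for all }t\ge t_0\big)\xrightarrow{t_0\to\infty}1 .$$

*Proof.* Choose $0<\theta'<\min\{\theta,\alpha/2\}$, $0<p<p_q^-$, and $\nu$ with $1-\alpha<\nu<\theta'p$. Write $x_t=\sigma_q(Y_t)/a_t$. Let $T$ be the first time $t>t_0$ at which $x_t<t^{-\theta'}$, or $Y_t$ is not localized, or $\Omega_{t-1}$ fails. For $t\le T$, set

$$M_t=t^{-\nu}\Big(\frac{a_t^{q-r}}{\pi_q(Y_t)}\Big)^p,$$

except that $M_T=0$ if $\Omega_{T-1}$ fails.

Let $t_0$ be large and $t_0\le t<T$. On $\Omega_t$ we have $\sigma_q(X_t)\ge a_tt^{-\theta'}-e_t>\vartheta_t$, so $\pi_q(Y_{t+1})=\pi_q(X_t)$. The deterministic factors in $M_t$ are decreasing. With $\Delta$ as in Lemma 4.2, (4.2) gives

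$$\frac{M_{t+1}}{M_t}\le\Big(1-p\ell(\Delta)-pk(\Delta)+\frac{p^2}2\ell(\Delta)^2+C\|\Delta\|^3\Big)1_{\Omega_t}.$$

By (4.4) and (4.5), the quadratic terms contribute at most $-\frac p2v\Lambda\Theta(p_q^--p)+O(vt^{-\varepsilon})$ to the conditional expectation. Since $\|F(Y_t)\|\le La_t\log t$, we obtain

$$\mathbb E_tM_{t+1}\le M_t+h_tM_t\Big(\frac{C\log t}{x_t}-\frac c{x_t^2}\Big).$$

The bracket is at most $C\log^2t$, and it is positive only if $x_t\ge c/\log t$. In that case $\pi_q(Y_t)\ge c(a_t/\log t)^{q-r}$, so $M_t\le t^{-\nu}(\log t)^C$. Consequently, for all $t\ge t_0$,

$$\mathbb E M_{t\wedge T}\le CR^{p(q-r)}t_0^{-\nu}+C\sum_{s\ge t_0}s^{-\alpha-\nu}(\log s)^C. \tag{4.6}$$

The right-hand side tends to zero as $t_0\to\infty$.

With probability tending to one, all iterates are localized and all $\Omega_t$ occur, by Theorem 3.2 and (2.4). On this event, $T<\infty$ forces $x_T<T^{-\theta'}$. Then
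$$\pi_q(Y_T)\le C(a_T\log T)^{q-r-1}a_TT^{-\theta'},$$
and hence $M_T\ge T^{\theta'p-\nu}(\log T)^{-C}\ge1$. By (4.6) and Markov's inequality, the probability of this tends to zero. On $\{T=\infty\}$, both assertions hold. ∎

### 4.3. Removal of Superfluous Rank

For the converse, we construct a bounded-above process that drifts upward as long as the rank stays at $q$. The gradient can push $\sigma_q$ away from zero when $d_t/a_t$ is large. The next lemma balances this effect against (3.1).

**Lemma 4.4.** *Let $p,c_2>0$ and $0<\delta\le1/2$. There are $M\ge2$ and $\varepsilon_0>0$ such that $\psi(x)=x^{-p-1}e^{-Mx-x^\delta}$ satisfies*

$$\psi(x)\big(c_2(M+x^{\delta-1})-Lz\big)+\varepsilon_0\big(e^{c_0z^2/2}-K\big)\ge\varepsilon_0K\qquad\text{for all }0<x\le z .$$

*Proof.* Define $z_0>0$ by $e^{c_0z_0^2/2}=4K$. Set $z_1=c_2M/(2L)$ and $\varepsilon_0=\psi(z_0)/(2K)$. Take $M\ge2$ so large that $z_1\ge z_0$ and $c_2M\ge2$.

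If $z\le z_0$, the first term is at least $\psi(z_0)=2\varepsilon_0K$, which suffices. If $z>z_0$, the second term is at least $\varepsilon_0K+\frac12\varepsilon_0e^{c_0z^2/2}$, so it remains to consider a negative first term.

This requires $z>z_1$ and $x^{\delta-1}<Lz/c_2$. Since $Lz/c_2\ge1$, we then have $x>(Lz/c_2)^{-2}$, and the first term is at least $-Cz^{2p+3}$. For $z>z_1$ we also have $\varepsilon_0=ce^{-Mz_0}\ge ce^{-Cz}$. None of these constants depends on $M$. For large $M$, it follows that $\frac12\varepsilon_0e^{c_0z^2/2}\ge Cz^{2p+3}$ for all $z>z_1$. ∎

**Theorem 4.5.** *Let $\theta<\alpha/2$. Almost surely on the event $\{Y_t\to W^*\}$, the rank of $Y_t$ is eventually equal to a constant $r_\infty\ge r$. Moreover, either $r_\infty=r$, or*

$$\theta>0\quad\text{and}\quad\theta\,p^+_{r_\infty}>1-\alpha .$$

*Proof.* On this event, Theorem 3.2 and (4.1) give $h_t\|f_t\|\le e_t\le\vartheta_t/4$ for all large $t$. By (2.2), the rank is eventually nonincreasing and hence eventually constant. Convergence to $W^*$ implies $r_\infty\ge r$.

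If $r_\infty=q>r$, then eventually $\operatorname{tail}_{q-1}(X_t)>\vartheta_t$, so that

$$\sigma_q(Y_t)=\operatorname{tail}_{q-1}(Y_t)\ge\vartheta_t/2. \tag{4.7}$$

For $\theta<0$, this contradicts $\sigma_q(Y_t)\le a_t\log t$. It remains to exclude $r_\infty=q$ when $\theta\ge0$ and $\theta p_q^+\le1-\alpha$.

*The test function.* Choose $p>0$ with $p\ge p_q^+$ and $\theta p\le1-\alpha$. Take $\varepsilon$ from Lemma 4.2 for $\theta'=\theta$, and choose $\delta\in(0,1/2]$ with $\theta\delta<\varepsilon$. Let $\psi$ have the form in Lemma 4.4, with $M\ge2$ to be fixed below, and set $\phi(x)=\int_x^\infty\psi$. Then

$$\phi\le\min\{\psi,\ x^{-p}/p\},\qquad x\phi''=\psi\,(p+1+Mx+\delta x^\delta),\qquad x^2|\phi'''|\le C_M\psi\,(1+x)^2 .$$

Fix a large $t_1>t_0$. Let $T$ be the first time $t\ge t_1$ at which one of the following fails: $\operatorname{rank}Y_t=q$, inequality (4.7), localization of $Y_t$, or $\Omega_{t-1}$. We work on $\{T>t_1\}$. For $t_1\le t\le T$, put

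$$w_t=t^{-\theta p},\qquad\Phi_t=\phi\big(\sigma_q(X_{t-1})/a_t\big)\ \text{ on }\Omega_{t-1},\qquad\Phi_t=0\ \text{ otherwise}.$$

*The drift.* Let $t<T$, $x=\sigma_q(Y_t)/a_t$, and $z=d_t/a_t$. Then $\Phi_t=\phi(x)$ and $ct^{-\theta}\le x\le z\le\log t$. On $\Omega_t$, (4.3) gives

$$\sigma_q(X_t)/a_t\le x(1+u),\qquad u=\Delta_{qq}+\tilde k(\Delta)+C\|\Delta\|^3 .$$

Both $u$ and $xu=O(e_t/a_t)$ tend to zero uniformly. Thus $\psi$ changes by a bounded factor between $x$ and $x(1+u)$. By Taylor's formula, $\phi(x(1+u))-\phi(x)$ is at least

$$x\psi(x)\Big[-\Delta_{qq}-\tilde k(\Delta)+\tfrac12(p+1+Mx+\delta x^\delta)\Delta_{qq}^2-C_M\|\Delta\|^3\log^2t\Big].$$

By Lemma 4.2, the conditional expectation of the bracket times $1_{\Omega_t}$ is at least

$$-\frac{h_tLz}x+\frac{v\lambda}2\big(p-p_q^++Mx+\delta x^\delta\big)-C_Mvt^{-\varepsilon}\log^2t .$$

Since $x^\delta\ge ct^{-\theta\delta}$, half of the term containing $x^\delta$ absorbs the last term for large $t$.

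Three further errors remain. The factor $1_{\Omega_t}$ costs $\phi(x)\,O(e^{-c\log^2t})$. Replacing $a_t$ by $a_{t+1}$ costs $O(x\psi(x)/t)$. Replacing $w_t$ by $w_{t+1}$ costs $O(\phi(x)/t)$, relative to $w_{t+1}$. All three are $o(h_t\psi(x))$, because $\alpha<1$. Using $p\ge p_q^+$ and $v\asymp h_t/x^2$, we conclude that

$$\mathbb E_t[w_{t+1}\Phi_{t+1}]-w_t\Phi_t\ge w_{t+1}h_t\,\psi(x)\big(c_2(M+x^{\delta-1})-Lz\big) \tag{4.8}$$

for large $t_1$. The constant $c_2>0$ does not depend on $M$; only the required size of $t_1$ does.

*The conclusion.* Fix $M$ and $\varepsilon_0$ by Lemma 4.4, and set $J_t=w_t(\Phi_t-\varepsilon_0Z_t/c_1)$. The weights $w_t$ are nonincreasing, and $Z_t\ge e^{c_0z^2/2}$. Hence (3.1), (4.8), and Lemma 4.4 give

$$\mathbb E_tJ_{t+1}-J_t\ge\varepsilon_0K\,w_{t+1}h_t\qquad\text{for }t_1\le t<T .$$

The variable $J_{t_1}$ is bounded. For $t_1<t\le T$, we have $\sigma_q(X_{t-1})\ge\vartheta_{t-1}/4$ on $\Omega_{t-1}$, and therefore $J_t\le w_t\Phi_t\le C$. Summing the drift up to $t\wedge T$ and letting $t\to\infty$ yields

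$$\mathbb E\sum_{t_1\le t<T}w_{t+1}h_t<\infty .$$

Since $\alpha+\theta p\le1$, the full series diverges, so $T<\infty$ almost surely. On $\{Y_t\to W^*,\ r_\infty=q\}$, however, almost surely $T=\infty$ for all sufficiently large $t_1$. This event therefore has probability zero. ∎

### 4.4. Isotropic Noise

For $\kappa=1$, the two theorems match, including at the critical exponents.

**Corollary 4.6.** *Let $\kappa=1$ and $\theta<\alpha/2$. Set $\bar q=r$ if $\theta\le0$, and otherwise*

$$\bar q=\max\Big\{r,\ \Big\lceil\frac{m+n-1}2-\frac{1-\alpha}{2\theta}\Big\rceil-1\Big\}.$$

*Then $r\le r_\infty\le\bar q$ almost surely on $\{Y_t\to W^*\}$. Uniformly over initial values $Y_{t_0}\in\mathcal N_R(q_0,t_0)$ of rank $q_0\ge r$,*

$$\mathbb P\big(Y_t\to W^*\text{ and }r_\infty=\min\{q_0,\bar q\}\big)\xrightarrow{t_0\to\infty}1 .$$

*Proof.* For $q>r$, the inequality $q\le\bar q$ is equivalent to $\theta>0$ and $\theta(m+n-2q-1)>1-\alpha$. Theorem 4.5 thus gives the first claim. With probability tending to one, all iterates are localized and all $\Omega_t$ occur. The rank then never increases, by (2.2) and (4.1), so $r_\infty\le\min\{q_0,\bar q\}$. If this minimum exceeds $r$, Theorem 4.3 gives the reverse inequality. ∎

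As an example, take a $100\times100$ layer with $r=5$, a fixed batch size, and $\alpha=0.6$. For $\beta=0.3$, almost every run that converges to $W^*$ ends at rank $5$. For $\beta=0.35$, a late full-rank start at the noise level ends at rank $95$ with high probability. The ninety superfluous singular values tend to zero, but they are stored and updated throughout training. Their number does not depend on the Hessian of the loss or on the magnitude of the noise.

## 5. Finding the Optimal Rank

We now turn to arbitrary initial values, for which the method may also have to increase the rank.

### 5.1. Convergence of the Full Gradient

Write $\tau_t=\vartheta_t/h_t$.

**Lemma 5.1.** *If $h_tL\le1/2$, then both methods satisfy*

$$\mathcal L(Y_{t+1})\le\mathcal L(Y_t)-\tfrac12h_t\|G_t\|^2+\tfrac12h_t\tau_t^2+h_t\|\eta_t\|^2 .$$

*Proof.* Let $D=(Y_{t+1}-Y_t)/h_t$. Then $P_{U^*}DP_{V^*}=D$ and $\|D-G_t\|\le\tau_t$. Therefore

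$$\langle F(Y_t),D\rangle=\langle G_t,D\rangle-\langle\eta_t,D\rangle\ge\tfrac12\big(\|G_t\|^2+\|D\|^2-\tau_t^2\big)-\|\eta_t\|^2-\tfrac14\|D\|^2 .$$

Insert this into $\mathcal L(Y_{t+1})\le\mathcal L(Y_t)-h_t\langle F(Y_t),D\rangle+\frac12Lh_t^2\|D\|^2$. ∎

With exact gradients, the unmodified method has $G_t=0$ whenever the gradient is normal to the tangent space. The next lemma shows that minibatch noise always reveals a part of the missing gradient.

**Lemma 5.2.** *The probed method satisfies $\mathbb E_t\|G_t\|^2\ge\|F(Y_t)\|^2/n$. Under Assumption 2.3, there are $c,b_*>0$ such that the unmodified method satisfies*

$$\mathbb E_t\|G_t\|^2\ge c\,b_t^{-2/3}\|F(Y_t)\|^{2/3}\qquad\text{whenever }b_t\ge b_* .$$

*Proof.* For the probed method, $G_ty_t=f_ty_t$. Hence $\mathbb E_t\|G_t\|^2\ge\mathbb E_t\|f_t\|^2/n\ge\|F(Y_t)\|^2/n$.

For the unmodified method, let $u$ and $w$ be the first columns of $U_t$ and $V_t$. Consider the cubic polynomial $\Gamma(Z)=u^\top ZZ^\top Zw$. The vectors $f_tw$ and $f_t^\top u$ lie in the ranges of $U^*$ and $V^*$. It follows that

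$$|\Gamma(f_t)|=|\Gamma(G_t)|\le\|G_t\|^3. \tag{5.1}$$

In orthonormal bases starting with $u$ and $w$, we have $\Gamma(Z)=\sum_{i,j}Z_{1j}Z_{ij}Z_{i1}$. The monomial $Z_{1j}Z_{i1}$ occurs in $\partial_{ij}\Gamma$ with coefficient $1$, $2$, or $3$, and it occurs in no other partial derivative.

Write $F=F(Y_t)$ and $b=b_t$. The homogeneous quadratic part of $N\mapsto\Gamma(F+b^{-1/2}N)$ is $b^{-1}\sum_{i,j}F_{ij}\partial_{ij}\Gamma(N)$. The coefficient vector of this polynomial therefore has Euclidean norm at least $\|F\|/b$.

By (5.1), it suffices to prove that $\mathbb E|Q(N)|^{2/3}\ge c$ for $b\ge b_*$, uniformly over the following choices. The polynomial $Q$ has degree at most three and a unit coefficient vector. The matrix $N$ is $b^{-1/2}$ times a sum of $b$ i.i.d. centered matrices with norm at most $B$ and covariance at least $\lambda_0I$.

If this were false, there would be a sequence of such choices with $b\to\infty$ and $\mathbb E|Q(N)|^{2/3}\to0$. Along a subsequence, the polynomials and the covariances converge. By the Lindeberg central limit theorem, $Q(N)$ converges in law to a nonzero polynomial of a nondegenerate Gaussian matrix. This limit is almost surely nonzero, which is a contradiction. ∎

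**Theorem 5.3.** *Let (2.3) hold with $\gamma>0$. For the probed method, assume $\beta>\alpha$. For the unmodified method, assume that Assumption 2.3 holds and that*

$$\beta>\alpha+\gamma/3,\qquad\alpha+2\gamma/3\le1. \tag{5.2}$$

*Then $\liminf_{t\to\infty}\|\nabla\mathcal L(Y_t)\|=0$ almost surely, for every start.*

*Proof.* The loss is bounded below and $\mathbb E\|\eta_t\|^2\le B^2/b_t$. Summing Lemma 5.1 from a large fixed time $t_1$ gives

$$\sum_{t=t_1}^Th_t\mathbb E\|G_t\|^2\le2\big(\mathbb E\mathcal L(Y_{t_1})-\inf\mathcal L\big)+\sum_{t=t_1}^Th_t\big(\tau_t^2+2B^2/b_t\big). \tag{5.3}$$

Set $(w_t,s)=(h_t,2)$ for the probed method and $(w_t,s)=(h_tb_t^{-2/3},2/3)$ for the unmodified one. In both cases $\sum_tw_t=\infty$, and the right-hand side of (5.3) is $o(\sum_{t\le T}w_t)$. By Lemma 5.2, the left-hand side is at least $c\sum_{t=t_1}^Tw_t\mathbb E\|F(Y_t)\|^s$. Thus $\liminf_t\mathbb E\|F(Y_t)\|^s=0$, and Fatou's lemma completes the proof. ∎

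### 5.2. Rank-Consistent Schedules

We call a problem *admissible* if $\mathcal L$ is convex and Assumptions 2.1–2.3 hold. A schedule is *rank-consistent* for a method if, for every admissible problem of any size, every $t_0$, and every $Y_{t_0}\ne0$, almost surely

$$Y_t\to W^*\qquad\text{and}\qquad\operatorname{rank}Y_t=\operatorname{rank}W^*\ \text{ for all large }t .$$

Combining the local and global results gives the main theorem.

**Theorem 5.4.** *A power-law schedule (2.3) is rank-consistent for the probed method if and only if*

$$\alpha<\beta\le\frac{\alpha+\gamma}2. \tag{5.4}$$

*For the unmodified method, (5.4) is necessary, and (5.4) together with (5.2) is sufficient. Under these sufficient conditions, almost surely $\|Y_t-W^*\|\le t^{-(\alpha+\gamma)/2}\log t$ for all large $t$.*

*Proof.* Suppose that (5.4) holds, together with (5.2) for the unmodified method. Then $\gamma>\alpha>0$, so Theorem 5.3 applies. By convexity, the derivative of $\mathcal L$ along a ray from $W^*$ is nondecreasing. Assumption 2.2 then gives
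$$\|F(Y)\|\ge\mu\min\{\|Y-W^*\|,\rho\}\qquad\text{for all }Y.$$
Hence $W^*$ is almost surely an accumulation point. Theorem 3.2 gives convergence at the stated rate. Since $\theta\le0$, Theorem 4.5 gives $r_\infty=r$.

For necessity, consider

$$l(\xi,Y)=\tfrac12\|Y-W^*-\xi\|^2, \tag{5.5}$$

where the entries of $\xi$ are independent and uniform on $[-s,s]$. These problems are admissible, with $\kappa=1$.

Let $\beta>(\alpha+\gamma)/2$. Choose $m=n$ so large that $\min\{\theta,\alpha/2\}(2n-5)>1-\alpha$. Take $W^*=\operatorname{diag}(1,0,\dots,0)$ and $Y_{t_0}=\operatorname{diag}(1,a_{t_0},0,\dots,0)$. By Theorem 4.3 with $q=2$, the rank stays at least two with positive probability if $t_0$ is large.

Let $\beta\le\alpha$. Then, for some $t_0$ and $c_3>0$,

$$h_t\le1\quad\text{and}\quad\vartheta_t\ge c_3h_t\qquad\text{for all }t\ge t_0. \tag{5.6}$$

Take $m=n=2$, $s=c_3/8$, $W^*=sI$, and $Y_{t_0}=\operatorname{diag}(s,0)$. We have $\|W^*+\eta_t\|\le4s$ and

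$$X_t=P_{U^*}\big((1-h_t)Y_t+h_t(W^*+\eta_t)\big)P_{V^*}.$$

Truncation does not increase the norm, so $\|Y_t\|\le4s$ by induction. Thus $h_t\|f_t\|\le8sh_t\le\vartheta_t$. By (2.2), the rank never reaches two. ∎

The conditions for the unmodified method can be met, for example by $(\alpha,\beta,\gamma)=(\frac1{10},\frac12,1)$.

For the probed method, a suitable power-law tolerance exists exactly when $h_tb_t\to\infty$. Convergence of ordinary stochastic gradient descent requires no such condition. The larger batches can be accumulated in the factored variables, and they cost little in terms of samples. After $N\asymp t^{1+\gamma}$ samples, the error is $O(N^{-(\alpha+\gamma)/(2+2\gamma)}\log N)$, and the exponent approaches $1/2$ as $\alpha\to1$.

### 5.3. Beyond Power Laws

A general schedule can add and remove rank at different times. This does not help when the batches are bounded, but it does remove the requirement $\gamma>\alpha$.

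**Theorem 5.5.**

1. *No schedule with bounded batch sizes and $0<h_t\le1$ is rank-consistent for either method.*
2. *Let (2.3) hold with $\gamma>0$ and $\alpha<\beta<\alpha+\gamma/2$. Replace $\vartheta_t$ by $\sqrt{h_t}$ whenever $t$ is a power of two. The resulting schedule is rank-consistent for the probed method.*

*Proof.* For the first claim, suppose that $\liminf_t\tau_t>0$. Then (5.6) holds, and the preceding example applies.

Otherwise, use (5.5) with $m=n=2$, $s=1$, and $W^*=\operatorname{diag}(1,0)$. The noise has a density, so both augmented bases almost surely span $\mathbb R^2$. Hence $X_t/h_t=A_t+\eta_t$, where $A_t$ is known before step $t$.

If $\operatorname{rank}Y_{t+1}\le1$, then $\sigma_2(A_t+\eta_t)\le\tau_t$. One row of this matrix then lies within $\sqrt2\,\tau_t$ of the span of the other. The rows of $\eta_t$ are independent and supported in $[-1,1]^2$. Their densities are uniformly bounded because $b_t$ is bounded. Thus $\mathbb P(\operatorname{rank}Y_{t+1}\le1)\le C\tau_t$. Since $\liminf_t\tau_t=0$, the rank is eventually one with probability zero.

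For the second claim, each modified step adds at most one to the right-hand side of (5.3). The total addition is $O(\log T)=o(\sum_{t\le T}h_t)$, so $W^*$ is still almost surely an accumulation point. Theorem 3.2 only requires $\vartheta_t\to0$, so the iterates are eventually localized.

At every sufficiently late power of two, (4.1) and $\gamma>0$ give

$$\operatorname{tail}_r(X_t)\le\|X_t-W^*\|\le a_t\log t+e_t\le\sqrt{h_t}.$$

The rank is then at most $r$. At all other late steps $e_t\le\vartheta_t$, so the rank cannot increase. It is eventually at least $r$ because $Y_t\to W^*$. ∎

## 6. Conclusion and Further Research

We studied which rank stochastic DLRT selects when the loss has a nondegenerate low-rank minimizer and the noise is bounded and nondegenerate. To add every missing direction, the tolerance must lie below the learning rate. To remove every superfluous direction in wide layers, it must reach the noise level $\sqrt{h/b}$. For power-law schedules on convex problems, these two conditions characterize the success of the probed method. The dilemma described in [8] is therefore unavoidable at a fixed batch size, and it disappears when the batch size grows fast enough.

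Several questions remain. We have not determined whether the unmodified method is rank-consistent on the part of (5.4) where (5.2) fails. For anisotropic noise, the exponents $p_q^-$ and $p_q^+$ leave a gap. Our results are asymptotic and their constants depend on the layer size, so they do not bound the time needed to identify the rank or the largest rank reached on the way. Finally, deep networks often have non-isolated minimizers, only approximately low-rank weights, and singular noise covariances. A theory of rank selection in that setting will have to identify the directions in which the noise acts on a small singular triple.

## References

[1] D. Appelö and Y. Cheng, *Robust implicit adaptive low rank time-stepping methods for matrix differential equations*, arXiv:2402.05347, (2024).

[2] M.-F. Bru, *Wishart processes*, Journal of Theoretical Probability, 4 (1991), pp. 725–751.

[3] G. Ceruti, J. Kusch, and C. Lubich, *A rank-adaptive robust integrator for dynamical low-rank approximation*, BIT, 62 (2022), pp. 1149–1174.

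[4] Y. Dai, G. Wang, F. E. Curtis, and D. P. Robinson, *A variance-reduced and stabilized proximal stochastic gradient method with support identification guarantees for structured optimization*, in Proceedings of AISTATS, PMLR 206, 2023.

[5] A. Dvoretzky and P. Erdős, *Some problems on random walk in space*, in Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability, 1951, pp. 353–367.

[6] D. Garber, *On the convergence of stochastic gradient descent with low-rank projections for convex low-rank matrix problems*, arXiv:2001.11668, (2020).

[7] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Review, 53 (2011), pp. 217–288.

[8] A. Hnatiuk, J. Kusch, L. Kusch, N. R. Gauger, and A. Walther, *Stochastic aspects of dynamical low-rank approximation in the context of machine learning*, Optimization Online, (2024). Journal version: Journal of Optimization Theory and Applications, 208, article 63. Our discussion refers to the preprint.

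[9] O. Koch and C. Lubich, *Dynamical low-rank approximation*, SIAM Journal on Matrix Analysis and Applications, 29 (2007), pp. 434–454.

[10] J. Lamperti, *Criteria for the recurrence or transience of stochastic process. I*, Journal of Mathematical Analysis and Applications, 1 (1960), pp. 314–330.

[11] S. Lee and S. J. Wright, *Manifold identification in dual averaging for regularized stochastic online learning*, Journal of Machine Learning Research, 13 (2012), pp. 1705–1744.

[12] J. Li, *Layer dynamics in the steady state of SGD*, arXiv:2612.42779, (2026).

[13] S. Schotthöfer, E. Zangrando, G. Ceruti, F. Tudisco, and J. Kusch, *GeoLoRA: Geometric integration for parameter efficient fine-tuning*, arXiv:2410.18720, (2024).

[14] S. Schotthöfer, E. Zangrando, J. Kusch, G. Ceruti, and F. Tudisco, *Low-rank lottery tickets: finding efficient low-rank neural networks via matrix differential equations*, in Advances in Neural Information Processing Systems, vol. 35, 2022, pp. 20051–20063.

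[15] Z. Wang and A. Jacot, *Implicit bias of SGD in $L_2$-regularized linear DNNs: One-way jumps from high to low rank*, arXiv:2305.16038, (2023).

[16] Z. Xu, L. Wang, J. Chen, J. Zhao, and J. Yang, *Stabilizing the dynamic low-rank training*, arXiv:2609.32615, (2026).

[17] P. Zhou, X.-T. Yuan, and J. Feng, *Efficient stochastic gradient hard thresholding*, in Advances in Neural Information Processing Systems, vol. 31, 2018.
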